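# A Dimension-Free Barrier for Sums of Euclidean Distances and a Fast Smoothing Method for Multifacility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted sums of Euclidean distances to $m$ points in $\Re^d$. We prove that the epigraph of every such function has a self-concordant barrier whose parameter is an absolute constant, independent of $m$, $d$, the points and the weights. This settles, up to the value of the constant, a question of Cohen, Lee, Miller, Pachocki and Sidford. We then give a deterministic smoothing method for the Euclidean multifacility location problem with $k$ new facilities and $m$ links to existing ones. Without constraints it needs $O((md+k^3d+k^9)\log^{16}(k/\varepsilon))$ real operations. Here the error is $\varepsilon$ times the total weight times the radius of the data. The bound is nearly linear in $md$ whenever $k\le m^{1/9}$. With linear constraints that define a bounded set, the method needs nearly linear work and a number of convex subproblems that is nearly linear in $k$. The size of these subproblems does not depend on $m$.

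**Key Words.** sum of norms, Fermat–Weber problem, multifacility location, self-concordant barrier, smoothing method, complexity

**AMS(MOS) subject classifications.** 90C25, 90C51, 90B85, 68Q25.

## 1 Introduction

A *Fermat–Weber function* is a function of the form

$$g(x)=\sum_{i=1}^m w_i\|x-a_i\|,\qquad x\in\Re^d, \tag{1.1}$$

with *anchors* $a_i\in\Re^d$ and weights $w_i>0$. The Euclidean multifacility location problem is

$$\begin{array}{ll}\min & \displaystyle\sum_{j=1}^k g_j(x_j)+\sum_{(j,l)\in E}v_{jl}\|x_j-x_l\|\\ \text{s.t.}& (x_1;\cdots;x_k)\in X.\end{array} \tag{1.2}$$

Here $g_j$ is a Fermat–Weber function with $m_j\ge0$ terms, $m=\sum_j m_j\ge1$, $E$ is a set of pairs, and $v_{jl}>0$. The set $X\subseteq\Re^{kd}$ is defined by linear equations and $\nu$ linear inequalities.

These are the classical instances of minimizing a sum of Euclidean norms, and algorithms for them go back to Weiszfeld [18]. Newton-type methods were developed in [1, 3, 15, 16]. Zhou, Toh and Sun [20] allowed linear constraints and obtained quadratic convergence without strict complementarity. In their experiments the iteration count did not appear to grow with the problem size. They gave no complexity bound, and they left open how to exploit special structure in the data.

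The published complexity bounds depend on the number of norms or on the dimension. Xue and Ye [19] need a number of iterations proportional to the square root of the number of norms, and so does the smoothing Newton method of Dai, Diao, Liu and Zhang [6]. The universal and entropic barriers [2, 14] replace the number of norms by the number of variables. Computable barriers in this spirit were given for linear programs by Lee and Sidford [9] and for semidefinite programs by Song and Zhang [17]. Manoj and Ovsiankin [11] minimize a sum of norms in $n$ variables with about $\sqrt n/\varepsilon$ linear systems. Cutting plane methods [10] solve (1.2) with about $kd$ evaluations of the objective, and the method of [7] uses about $kd$ evaluations of individual functions $g_j$.

For $k=1$ and no constraints, Cohen, Lee, Miller, Pachocki and Sidford [4] reached the time $O(md\log^3(m/\varepsilon))$. Their key observation is that the Hessian of a smoothing of (1.1) has at most one small eigenvalue. Their analysis bypasses self-concordance. They note that the best known barrier parameter for the set $\{x:\sum_i\|x-a_i\|\le c\}$ is $O(d)$, and they ask for its smallest possible value [4, Section 1.2].

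This leads to the question studied here: is a sum of $m$ distances any harder for Newton's method than a single distance? We give two results which say that it is not.

* **Theorem 3.1.** The epigraph of (1.1) has a self-concordant barrier with an absolute constant as parameter. So does each level set of $g$ at a level above $\min g$. The standard constructions give $O(\min\{m,d\})$.
* **Theorem 5.1 and Corollary 5.1.** The functions $g_j$ can be coupled by any closed convex function with bounded domain. To reach a given additive accuracy, the total work spent on the anchors is still that of polylogarithmically many evaluations of the objective. The remaining work lies in subproblems that contain no anchors. For (1.2) without constraints the total is $O((md+k^3d+k^9)\log^{16}(k/\varepsilon))$ operations, so the leading term contains no power of $k$.

Both proofs use the observation from [4] just mentioned. The local radius in section 2 is that of Mettu and Plaxton [12]. The sum over smoothing levels in section 3 imitates the integral that defines the universal barrier. Lemma 4.3 uses the Frequent Directions algorithm [8]. Updating a block only when it has moved, and charging the update to progress, are ideas related to [5, 7].

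In section 2 we smooth each distance at its own scale. In section 3 we supply the curvature that this smoothing lacks and construct the barrier. Section 4 introduces a second smoothing, which loses logarithmic factors but can be evaluated in linear time. Section 5 contains the algorithm and its analysis, and section 6 concludes.

### 1.1 Notation and Terminology

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. All constants $c,C,C_1,\dots$ and all constants in $O(\cdot)$ are absolute. Semicolons denote column concatenation.

The first three derivatives of $t\mapsto F(x+th)$ at $0$ are denoted by $F'[h]$, $F''[h]$ and $F'''[h]$. A convex $C^3$ function $F$ on the interior of a closed convex set is a *self-concordant barrier with parameter $\vartheta$* if it tends to $+\infty$ at the boundary and

$$|F'''[h]|\le2F''[h]^{3/2},\qquad F'[h]^2\le\vartheta F''[h].$$

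Let $\Phi=\log\sum_\alpha e^{\Phi_\alpha}$, and take expectations with respect to the probabilities $e^{\Phi_\alpha-\Phi}$. Then, along any direction,

$$\begin{aligned}\Phi'&=\mathrm E\,\Phi_\alpha',\qquad \Phi''=\mathrm E\,\Phi_\alpha''+\mathrm{Var}\,\Phi_\alpha',\\ \Phi'''&=\mathrm E\,\Phi_\alpha'''+3\,\mathrm{Cov}(\Phi_\alpha',\Phi_\alpha'')+\mathrm E(\Phi_\alpha'-\Phi')^3 .\end{aligned} \tag{1.3}$$

$B(x,r)$ is the closed ball, and $w(U)$ is the total weight of the anchors in $U$. We put $\|u\wedge h\|=(\|u\|^2\|h\|^2-(u^Th)^2)^{1/2}$, which is a seminorm in each argument. For $g$ as in (1.1) and $R>0$ we define

$$Q_{x,R}(h)=\sum_i w_i\frac{\|(x-a_i)\wedge h\|^2}{(\|x-a_i\|+R)^3}. \tag{1.4}$$

An *operation* is an arithmetic operation, a comparison, or an evaluation of $\sqrt{\cdot}$, $\exp$ or $\log$, on real numbers.

## 2 Smoothing at the Local Scale

In this section and the next, $g$ is given by (1.1) with $m\ge1$. For $\mu>0$, let $R_\mu(x)$ be the unique $R>0$ such that

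$$\sum_i w_i\max\{0,R-\|x-a_i\|\}=\mu. \tag{2.1}$$

**Lemma 2.1** *The function $R_\mu$ is 1-Lipschitz, and $R_\mu\le R_{2\mu}\le2R_\mu$. For $R=R_\mu(x)$,*

$$w(B(x,R))\ge\mu/R,\qquad w(B(x,R/2))\le2\mu/R .$$

**Proof.** Moving $x$ by $h$ changes each distance by at most $\|h\|$, which gives the first claim. The left side of (2.1) is convex and nondecreasing in $R$ and vanishes at $0$, which gives the second. It lies between $(R/2)\,w(B(x,R/2))$ and $R\,w(B(x,R))$, which gives the rest. ∎

Let

$$\psi(s)=\frac{5+15s^2-5s^4+s^6}{16}\quad(0\le s\le1),\qquad \psi(s)=s\quad(s\ge1).$$

On $[0,1]$ we have $\psi''=\frac{15}8(1-s^2)^2$. Hence $\psi(\|\cdot\|)$ is convex and $C^3$, and $\psi(s)\ge s$. Define

$$\rho_i=\tfrac14R_\mu(a_i),\qquad \lambda_i(x)=\rho_i\,\psi\!\left(\frac{\|x-a_i\|}{\rho_i}\right),\qquad g_\mu=\sum_iw_i\lambda_i .$$

The radii $\rho_i$ do not depend on $x$, so $g_\mu$ is convex. At a point $x$, with $R=R_\mu(x)$, we use the norm

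$$n_\mu(h)^2=\frac{Q_{x,R}(h)}\mu+\frac{\|h\|^2}{R^2}.$$

By Lemma 2.1,

$$n_{2\mu}(h)\le n_\mu(h)\le4n_{2\mu}(h). \tag{2.2}$$

**Lemma 2.2** *At every $x$, with $R=R_\mu(x)$, the following hold.*

(i) $\lambda_i\asymp\|x-a_i\|+R$, $\ |\lambda_i'[h]|\le\|h\|$, $\ \lambda_i''[h]\lesssim\|h\|^2/\lambda_i$, *and* $|\lambda_i'''[h]|\lesssim\|h\|^3/\lambda_i^2$;

(ii) $\lambda_i''[h]\gtrsim\|(x-a_i)\wedge h\|^2/\lambda_i^3$, *and* $\lambda_i'[h]^2+\lambda_i\lambda_i''[h]\gtrsim\|h\|^2$;

(iii) $0\le g_\mu-g\le\mu$, $\ Q_{x,R}(h)\lesssim g_\mu''[h]\lesssim\mu\, n_\mu(h)^2$, *and* $|g_\mu'''[h]|\lesssim\mu\, n_\mu(h)^3$;

(iv) $|g_{2\mu}'[h]-g_\mu'[h]|\lesssim\mu\, n_\mu(h)$.

**Proof.** Call $i$ *near* if $\|x-a_i\|<\rho_i$, and *far* otherwise. We have $\lambda_i\asymp\|x-a_i\|+\rho_i$ and $|4\rho_i-R|\le\|x-a_i\|$. This gives the first claim in (i).

For far $i$ we have $\lambda_i=\|x-a_i\|$ and

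$$\lambda_i''[h]=\frac{\|(x-a_i)\wedge h\|^2}{\lambda_i^3}=\frac{\|h\|^2-\lambda_i'[h]^2}{\lambda_i},\qquad \lambda_i'''[h]=-\frac{3\lambda_i'[h]\,\lambda_i''[h]}{\lambda_i}. \tag{2.3}$$

This proves (i) and (ii) for far $i$.

On the unit ball, $\psi(\|u\|)$ is a fixed polynomial in $\|u\|^2$. Its derivatives along unit vectors are therefore bounded by absolute constants. With $s=\|u\|$, its Hessian has the eigenvalue $\psi''(s)$ along $u$ and the eigenvalue $\psi'(s)/s\ge1$ orthogonally to $u$. On $[0,1]$ we also have $5/16\le\psi\le1$, $0\le\psi'\le1$ and $\psi'^2+\psi\psi''>0$. This proves (i) and (ii) for near $i$.

If $i$ is near, then $R\ge3\rho_i$, so $a_i\in B(x,R/3)$. By Lemma 2.1, the near anchors have total weight at most $2\mu/R$. They contribute at most $2\mu/3$ to $g_\mu-g$, $O(\mu\|h\|^2/R^2)$ to $g_\mu''[h]$, and $O(\mu\|h\|^3/R^3)$ to $g_\mu'''[h]$. Together with (2.3), (i) and (ii), this gives (iii).

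Finally, only anchors that are near for $\mu$ or for $2\mu$ contribute to the difference in (iv). Their total weight is at most $6\mu/R$. ∎

Thus $g_\mu/\mu$ would be self-concordant, up to a constant factor, if its Hessian were at least a multiple of $I/R^2$. This fails when the relevant anchors lie close to a line through $x$. The next section repairs this.

## 3 The Barrier

Let $\mathcal D=\{2^l:l\in\mathbb Z\}$. For each $r\in\mathcal D$ we choose a set $\mathcal C_r$ of anchors as follows. Go through the anchors $a$ in order of nonincreasing $w(B(a,r))$, and keep $a$ if its distance from every anchor kept so far exceeds $8r$. Then:

**(N1)** distinct points of $\mathcal C_r$ are more than $8r$ apart;

**(N2)** for each anchor $a$ there is $c\in\mathcal C_r$ with $\|c-a\|\le8r$ and $w(B(c,r))\ge w(B(a,r))$.

The sets $\mathcal C_r$ depend on neither $x$ nor $\mu$. If $a_i\in B(c,r)$ for some $c\in\mathcal C_r$, which is then unique, put

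$$\omega_{i,r}=w_i\min\left\{\frac1{w(B(c,r))},\frac r\mu\right\}.$$

Otherwise put $\omega_{i,r}=0$. The numbers $\omega_{i,r}$ belonging to one ball sum to at most 1, however heavy the ball is. This cap prevents a very heavy distant cluster from hiding a lighter one nearby. Define

$$S_\mu(x)=\sum_{r\in\mathcal D}\sum_i\frac{\omega_{i,r}\,r^2}{(\lambda_i(x)+r)^5},\qquad T_\mu=\log S_\mu . \tag{3.1}$$

The terms are $O(r^3)$ as $r\to0$ and $O(r^{-3})$ as $r\to\infty$, up to factors that depend on the data. With Lemma 2.2(i), the series and its first three derivatives converge locally uniformly.

**Lemma 3.1** *Let $R=R_\mu(x)$.*

(i) *The terms of (3.1) with $\lambda_i+r\le CR$ sum to at least $cR^{-3}$.*

(ii) *For every unit vector $h$,* $\ S_\mu(x)\lesssim R^{-3}\left(1+R^2g_\mu''[h]/\mu\right)$.

**Proof.** (i) By Lemma 2.1 there is an anchor $a\in B(x,R)$. Take $r\in\mathcal D\cap[2R,4R)$. Then $w(B(a,r))\ge w(B(x,R))\ge\mu/r$. For the center given by (N2), the numbers $\omega_{i,r}$ of its ball therefore sum to exactly 1. Each anchor in that ball is within $R+9r$ of $x$, so $\lambda_i+r\lesssim R$. This proves (i).

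(ii) Let $\ell$ be the line through $x$ with direction $h$. The distance from $a_i$ to $\ell$ is $d_i=\|(x-a_i)\wedge h\|$.

First consider the terms with $r\le d_i$. We use $\omega_{i,r}\le w_ir/\mu$, $d_i\le\lambda_i$, $\lambda_i\gtrsim R$ and Lemma 2.2(ii). These terms sum to at most

$$\sum_i\frac{w_i}{\mu\lambda_i^5}\sum_{r\le d_i}r^3\ \lesssim\ \frac1{\mu R}\sum_i\frac{w_id_i^2}{\lambda_i^3}\ \lesssim\ \frac{g_\mu''[h]}{\mu R}.$$

Now fix $r$ and consider the nonzero terms with $r>d_i$. The corresponding centers $c\in\mathcal C_r$ lie within $2r$ of $\ell$. By (N1), their coordinates $p_c=(c-x)^Th$ are at least $4r$ apart. For $a_i\in B(c,r)$ we have $\lambda_i+r\gtrsim|p_c|+r+R$. The $\omega_{i,r}$ of each ball sum to at most 1, so these terms sum to at most a constant times

$$r^2\sum_{l=0}^\infty(lr+r+R)^{-5}\ \lesssim\ \frac r{(r+R)^4}.$$

The sum of the right side over $r\in\mathcal D$ is $O(R^{-3})$. ∎

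Part (ii) is where the dimension disappears. Balls close to $\ell$ are counted as in dimension one, and all the others are paid for by the curvature of $g_\mu$ along $\ell$.

**Lemma 3.2** *There are absolute constants $K\ge1$ and $C_2$ such that $V_\mu=Kg_\mu/\mu+T_\mu$ satisfies*

$$V_\mu''[h]\asymp n_\mu(h)^2,\qquad|V_\mu'''[h]|\lesssim n_\mu(h)^3,\qquad|T_\mu'[h]|\lesssim n_\mu(h),\qquad|T_{2\mu}-T_\mu|\le C_2 .$$

**Proof.** By Lemma 2.2(i), the $l$th derivative of $\log(\lambda_i+r)$ along $h$ is $O(\|h\|^l/R^l)$ for $l=1,2,3$. By (1.3), the same holds for $T_\mu$. With Lemma 2.2(iii), this gives all the upper bounds on derivatives. Doubling $\mu$ changes each $\omega_{i,r}$ and each $\lambda_i$ by a bounded factor, which gives the last claim.

It remains to bound $V_\mu''[h]$ from below for a unit vector $h$. Let $\pi_{i,r}$ be the terms of (3.1) divided by $S_\mu$, and put

$$J_1=\sum_{i,r}\pi_{i,r}\frac{\lambda_i'[h]^2}{(\lambda_i+r)^2},\qquad J_2=\sum_{i,r}\pi_{i,r}\frac{\lambda_i''[h]}{\lambda_i+r}.$$

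By (1.3), $T_\mu''[h]\ge5J_1-5J_2$. Lemma 3.1(i) gives $S_\mu\gtrsim R^{-3}$, so for each $i$,

$$\sum_r\frac{\pi_{i,r}}{\lambda_i+r}\ \lesssim\ \frac{w_iR^3}\mu\sum_r\frac{r^3}{(\lambda_i+r)^6}\ \lesssim\ \frac{w_iR^3}{\mu\lambda_i^3}\ \lesssim\ \frac{w_i}\mu .$$

Hence $J_2\le C_1g_\mu''[h]/\mu$. With $K=10C_1+1$ we obtain

$$V_\mu''[h]\ \ge\ g_\mu''[h]/\mu+5(J_1+J_2). \tag{3.2}$$

Put $y=R^2g_\mu''[h]/\mu$. By Lemma 2.2(ii) and both parts of Lemma 3.1,

$$J_1+J_2\ \gtrsim\ \sum_{i,r}\frac{\pi_{i,r}}{(\lambda_i+r)^2}\ \gtrsim\ \frac{R^{-5}}{S_\mu}\ \gtrsim\ \frac1{R^2(1+y)} .$$

Since $y+1/(1+y)\ge1$, (3.2) gives $V_\mu''[h]\gtrsim R^{-2}$. By Lemma 2.2(iii), it also gives $V_\mu''[h]\gtrsim Q_{x,R}(h)/\mu$. ∎

We now combine all smoothing levels. Let $N=7+C_2/\log2$. For $t>g(x)$ define

$$F(x,t)=\log\sum_{\mu\in\mathcal D}\mu^{-N}\,S_\mu(x)\,\exp\left(-K\,\frac{t-g_\mu(x)}\mu\right). \tag{3.3}$$

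**Theorem 3.1** *There are absolute constants $\sigma$ and $\vartheta$ with the following property. For every Fermat–Weber function $g$ with $m\ge1$, in every dimension, $\sigma F$ is a self-concordant barrier with parameter $\vartheta$ for $\{(x;t):t\ge g(x)\}$. For every $t>\min g$, the function $\sigma F(\cdot,t)$ is such a barrier for $\{x:g(x)\le t\}$.*

**Proof.** Fix $(x;t)$ with $\Delta=t-g(x)>0$. Choose $\mu_0\in\mathcal D\cap[\Delta,2\Delta)$ and put $\mu_j=2^j\mu_0$. Then $F=\log\sum_{j\in\mathbb Z}e^{\Phi_j}$, where

$$\Phi_j=V_{\mu_j}(x)-Kt/\mu_j-N\log\mu_j .$$

We first estimate the probabilities $p_j=e^{\Phi_j-F}$. By Lemmas 2.2(iii) and 3.2,

$$\left|\Phi_j-\Phi_0+K2^{-j}\Delta/\mu_0+Nj\log2\right|\le2K+C_2|j| .$$

It follows that $e^{\Phi_j-\Phi_0}\lesssim2^{-7|j|}$. For $j\ge0$ this comes from the choice of $N$. For $j<0$ it comes from $K2^{-j}\Delta/\mu_0\ge2^{|j|-1}$. We also have $|\Phi_1-\Phi_0|\lesssim1$. Therefore

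$$p_j\lesssim2^{-7|j|},\qquad p_0\gtrsim1,\qquad p_1\gtrsim1. \tag{3.4}$$

Take a direction $\zeta=(h;\tau)$, and put $n=n_{\mu_0}(h)$ and $b=(\tau-g_{\mu_0}'[h])/\mu_0$. By (2.2), $n_{\mu_j}(h)\le4^{|j|}n$. Summing Lemma 2.2(iv) over the levels between $\mu_0$ and $\mu_j$ gives $|g_{\mu_j}'[h]-g_{\mu_0}'[h]|\lesssim4^{|j|}\mu_jn$. Hence, by Lemma 3.2,

$$\begin{aligned}\Phi_j'[\zeta]&=-K2^{-j}b+O(4^{|j|}n),\\ 0\le\Phi_j''[\zeta]&\lesssim16^{|j|}n^2,\qquad|\Phi_j'''[\zeta]|\lesssim64^{|j|}n^3 .\end{aligned} \tag{3.5}$$

These estimates hold at every point. So the series in (3.3) and its first three derivatives converge locally uniformly, and $F$ is $C^3$. From (1.3), (3.4) and (3.5),

$$|F'[\zeta]|\lesssim n+|b|,\qquad|F'''[\zeta]|\lesssim(n+|b|)^3 .$$

In the other direction, (1.3) gives

$$F''[\zeta]\ \ge\ p_0\Phi_0''[\zeta]+p_0p_1\left(\Phi_0'[\zeta]-\Phi_1'[\zeta]\right)^2 .$$

Here $\Phi_0''[\zeta]\gtrsim n^2$ by Lemma 3.2, and $\Phi_0'[\zeta]-\Phi_1'[\zeta]=-Kb/2+O(n)$. Thus $F''[\zeta]\gtrsim(n+|b|)^2$.

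We have shown that $|F'''|\lesssim(F'')^{3/2}$ and $(F')^2\lesssim F''$. A sufficiently large absolute multiple of $F$ therefore satisfies both inequalities in the definition.

By Lemma 3.1(i),

$$F\ge\Phi_0\ge-N\log\mu_0-3\log R_{\mu_0}(x)-O(1).$$

When $(x;t)$ tends to a boundary point, $\mu_0\to0$ and $R_{\mu_0}(x)$ stays bounded above. Hence $F\to+\infty$. The last statement follows by restricting $\sigma F$ to a hyperplane. ∎

Every barrier for a proper closed convex set has parameter at least 1 [14]. So the smallest parameter asked for in [4] is $\Theta(1)$.

**Corollary 3.1** *Suppose that some point of $X$ satisfies all $\nu$ inequalities strictly. Then the set*

$$\{(x;t;s):\ x\in X,\ \ t_j\ge g_j(x_j)\ \text{ for all } j,\ \ s_{jl}\ge\|x_j-x_l\|\ \text{ for }(j,l)\in E\}$$

*has, on its affine hull, a self-concordant barrier with parameter $\vartheta k+2|E|+\nu$.*

**Proof.** Add the barriers of Theorem 3.1 (or $-\log t_j$ if $m_j=0$), the barriers $-\log(s_{jl}^2-\|x_j-x_l\|^2)$, and the logarithmic barrier of the inequalities. Parameters add [14]. ∎

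**Remark 1.** Problem (1.2) minimizes a linear function over this set. Started near the central path, the short-step method of [14] reduces its bound on the optimality gap by a factor $\varepsilon$ in $O(\sqrt{k+|E|+\nu}\,\log(1/\varepsilon))$ Newton steps. This number does not depend on $m$ or $d$, even logarithmically.

## 4 A Smoothing That Can Be Evaluated in Linear Time

The barrier (3.3) uses distances between anchors, and we do not know how to evaluate it in nearly linear time. For the algorithm we use a single smoothing radius and treat it as a variable.

In this section $g$ has $m\ge0$ terms and $\sum_iw_i\le1$. Fix $0<\delta\le\mu\le1$ and put $q=10\log(10/\delta)$. Let $\varphi(s)=\log(2\cosh s)$. For $z=(x;R)$ with $R>0$, put $s_i=\|x-a_i\|/R$ and

$$G(z)=\sum_iw_iR\,\varphi(s_i)+\frac\delta2\|z\|^2-\mu\log R . \tag{4.1}$$

This function is smooth and convex. We set $G=+\infty$ for $R\le0$.

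Let $\chi(s)=\varphi(s)-s\varphi'(s)$. It decreases from $\log 2$ to $0$, and $\chi(s)\le(1+2s)e^{-2s}$. For $s\ge0$ we have

$$s\le\varphi(s)\le s+\log2,\qquad\varphi''\asymp e^{-2s},\qquad\chi\asymp(1+s)\varphi'',\qquad\varphi''\le\frac{\varphi'}s\asymp\frac1{1+s}.$$

Define

$$\beta(z)=1+\frac{R\,\partial_RG(z)}\mu=\frac1\mu\Big(R\sum_iw_i\chi(s_i)+\delta R^2\Big).$$

We call $z$ *admissible* if $1/4\le\beta(z)\le2$, and *balanced* if $|\beta(z)-1|\le1/2$. At an admissible point,

$$\delta/8\le R\le\sqrt{2\mu/\delta},\qquad|\log R|\le q,\qquad G(z)\ge g(x)-q\mu . \tag{4.2}$$

For $\zeta=(h;\rho)$ we put

$$\|\zeta\|_z^2=\frac{Q_{x,R}(h)}\mu+\frac{\|h\|^2+\rho^2}{R^2}.$$

**Lemma 4.1** *At an admissible point $z$,* $\ \mu q^{-3}\|\zeta\|_z^2\lesssim G''[\zeta]\lesssim\mu q\|\zeta\|_z^2$.

**Proof.** Let $u_i$ be the unit vector along $x-a_i$, or any unit vector if $x=a_i$. Then

$$G''[\zeta]=\sum_i\frac{w_i}R\left(\varphi''(s_i)(u_i^Th-s_i\rho)^2+\frac{\varphi'(s_i)}{s_i}\|u_i\wedge h\|^2\right)+\delta\|\zeta\|^2+\frac{\mu\rho^2}{R^2}.$$

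By (4.2) and the choice of $q$,

$$R\sum_{s_i>q}w_i(1+s_i)^2e^{-2s_i}\le\mu/16. \tag{4.3}$$

Together with $\beta\le2$, this gives $\sum_i(w_i/R)(1+s_i)^2\varphi''(s_i)\lesssim q\mu/R^2$. The upper bound follows, because $\varphi'(s)/s\lesssim s^2/(1+s)^3+\varphi''(s)$ and $\delta\le2\mu/R^2$.

For the lower bound, the formula shows directly that $G''[\zeta]\gtrsim Q_{x,R}(h)+\mu\rho^2/R^2$. It remains to bound $\mu\|h\|^2/R^2$. If $\delta R^2\ge\mu/8$, the term $\delta\|\zeta\|^2$ does so.

Otherwise put $A=\sum_{s_i\le q}(w_i/R)\varphi''(s_i)$. Admissibility and (4.3) give $\mu/(qR^2)\lesssim A\lesssim\mu/R^2$. For $s_i\le q$,

$$\|h\|^2\le2(u_i^Th-s_i\rho)^2+\|u_i\wedge h\|^2+2q^2\rho^2 .$$

Multiply by $(w_i/R)\varphi''(s_i)$ and sum. This gives $A\|h\|^2\lesssim G''[\zeta]+q^2A\rho^2\lesssim q^2G''[\zeta]$, as required. ∎

**Lemma 4.2** *There is $c>0$ such that, if $z$ is balanced and $\|z'-z\|_z\le c/q$, then $z'$ is admissible and $\|\cdot\|_{z'}\asymp\|\cdot\|_z$.*

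**Proof.** Write $z'-z=\zeta_0=(h_0;\rho_0)$. For small $c$, the numbers $R$ and $\|x-a_i\|+R$ change by at most a factor 2. Each $\|(x-a_i)\wedge h\|$ changes by at most $\|h_0\wedge h\|$.

For $s_i\ge1$ we use

$$\|h_0\wedge h\|\le\|u_i\wedge h_0\|\,\|h\|+\|u_i\wedge h\|\,\|h_0\|.$$

For $s_i<1$ we use $\|h_0\wedge h\|\le\|h_0\|\|h\|$, together with $R\,w(B(x,R))\lesssim\mu$, which follows from $\beta\le2$. The result is

$$\frac1\mu\sum_i\frac{w_i\|h_0\wedge h\|^2}{(\|x-a_i\|+R)^3}\lesssim\|\zeta_0\|_z^2\|\zeta\|_z^2 .$$

For small $c$, the triangle inequality now shows that the norms at all points of the segment $[z,z']$ are equivalent to $\|\cdot\|_z$.

Let $e_R=(0;1)$, so that $\|e_R\|_z=1/R$. Along the segment,

$$\beta'[\zeta_0]=(\beta-1)\frac{\rho_0}R+\frac R\mu\, e_R^T\nabla^2G\,\zeta_0 .$$

While the point stays admissible, Lemma 4.1 bounds this by $O(q\|\zeta_0\|_z)=O(c)$. For small $c$, therefore, $\beta$ cannot leave $[1/4,2]$. ∎

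**Lemma 4.3** *In $O((m+1)d)$ operations one can compute a unit vector $v$ and numbers $A_1,A_2\ge0$ such that*

$$\tilde Q(h):=A_1(v^Th)^2+A_2\|v\wedge h\|^2\ \asymp\ Q_{x,R}(h)\quad\text{for all }h .$$

**Proof.** Write $Q=Q_{x,R}$. Then $Q(h)=(\operatorname{tr}Y)\|h\|^2-h^TYh$, where $Y=\sum_iy_iy_i^T$ and each $y_i$ is an explicit multiple of $x-a_i$.

Following [8], start with $b=0$. For each $i$, let $\sigma_1\ge\sigma_2\ge0$ be the two largest eigenvalues of $bb^T+y_iy_i^T$, with $\sigma_2=0$ if $d=1$. Replace $b$ by a leading eigenvector of length $\sqrt{\sigma_1-\sigma_2}$. Each step costs $O(d)$ and discards $\sigma_2$ times a projection of rank two.

Let $\xi$ be the sum of the numbers $\sigma_2$. At the end, $0\preceq Y-bb^T\preceq\xi I$ and $\operatorname{tr}Y-\|b\|^2=2\xi$. Let $v$ be the direction of $b$, or any unit vector if $b=0$. Then $Q(v)\le2\xi$, and $Q(h)\ge\xi\|h\|^2$ for all $h$.

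Take $A_1=Q(v)$ and $A_2=\operatorname{tr}Y$, and write $h=(v^Th)v+h_1$. The triangle inequality for $\sqrt Q$ gives $Q\le2\tilde Q$.

Conversely, $A_1\|h\|^2\le2Q(h)$. Since $h_1\perp v$, we have $h_1^TYh_1\le Q(v)\|h_1\|^2$. Hence

$$A_2\|h_1\|^2\le Q(h_1)+A_1\|h_1\|^2\le2Q(h)+2A_1\|h\|^2\le6Q(h).$$

Thus $\tilde Q\le8Q$. ∎

Define

$$|\zeta|_z^2=(C_3q)^2\left(\frac{\tilde Q(h)}\mu+\frac{\|h\|^2+\rho^2}{R^2}\right),\qquad\gamma=\frac\mu{C_4q^5},\qquad\kappa=C_5q^4 ,$$

and let $|\cdot|_z^*$ be the dual norm. The matrix of $|\cdot|_z^2$ and its inverse can be applied in $O(d)$ operations. We choose $C_3$, then $C_4\ge2C_3$, and then $C_5$ sufficiently large. Lemmas 4.1–4.3 then give the following.

**Proposition 4.1** *Let $z$ be balanced and $|z'-z|_z\le1$. Then $z'$ is admissible and $|\cdot|_{z'}\asymp|\cdot|_z$. Moreover, at $z'$,*

$$4\gamma|\zeta|_z^2\le G''[\zeta]\le\kappa\gamma|\zeta|_z^2 .$$

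We call $z$ *centered* if $|\partial_RG(z)|\le\frac12\gamma|e_R|_z$. This implies $|\beta(z)-1|\le1/4$.

Let $H(s)=s^2/2$ for $0\le s\le1$, and $H(s)=s-1/2$ for $s\ge1$. The *model* of $G$ at a balanced point $z$ is

$$\ell_z(z+\zeta)=G(z)+\nabla G(z)^T\zeta+\gamma H(|\zeta|_z),\qquad\zeta\in\Re^{d+1}. \tag{4.4}$$

It is described by three vectors and a few numbers. By Proposition 4.1 and convexity along rays, the right side of (4.4) stays below $G$ even when $\gamma$ is replaced by $4\gamma$. In particular $\ell_z\le G$.

For a function $u$ write $[u]_\theta=\inf_z\{u(z)-\theta^Tz\}$. If $|\theta-\nabla G(z)|_z^*=s\gamma$ with $s\le1$, direct minimization gives

$$[\ell_z]_\theta=G(z)-\theta^Tz-\tfrac12\gamma s^2,\qquad[G]_\theta\ge[\ell_z]_\theta+\tfrac38\gamma s^2 . \tag{4.5}$$

The second relation says that the model underestimates $G$ by a known amount. This will pay for each update of the model.

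**Lemma 4.4** *There is $c_0\in(0,1/10]$ with the following property. Let $z$ be balanced and $|\theta-\nabla G(z)|_z^*\le\gamma$. In $O((m+1)dq^5)$ operations one can compute a point $z^+$ with $|z^+-z|_z\le1$. If $\theta^*$ satisfies $e_R^T\theta^*=0$ and $|\theta^*-\theta|_z^*\le2c_0\gamma$, then $z^+$ is centered and*

$$[\ell_{z^+}]_{\theta^*}\ge G(z^+)-(\theta^*)^Tz^+-\gamma/200 . \tag{4.6}$$

**Proof.** By Proposition 4.1, the minimizer $z_\theta$ of $G-\theta^T(\cdot)$ satisfies $|z_\theta-z|_z\le1/4$. Starting at $z$, take gradient steps of length $1/(\kappa\gamma)$ in the fixed norm $|\cdot|_z$. Each step multiplies the distance to $z_\theta$ by at most $1-4/\kappa$, so the iterates stay within $1/2$ of $z$.

After $O(\kappa\log\kappa)$ steps we reach $z^+$ with $|\nabla G(z^+)-\theta|_z^*\le c_0\gamma$. For small $c_0$, the equivalence of norms gives $|\nabla G(z^+)-\theta^*|_{z^+}^*\le\gamma/10$. Pairing this vector with $e_R$ shows that $z^+$ is centered. Then (4.6) follows from (4.5). ∎

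We call this computation *recentering $z$ toward $\theta$*.

## 5 The Smoothing Method

We consider the problem

$$\min\ f(x)=\sum_{j=1}^kg_j(x_j)+f_0(x_1;\cdots;x_k) \tag{5.1}$$

with optimal value $f^*$, under the following assumptions.

**(A1)** All anchors lie in $B(0,D)$, and their total weight is at most $W$.

**(A2)** $f_0$ is a closed proper convex function whose domain lies in $B(0,D)^k$.

The function $f_0$ holds the links between new facilities and the indicator of the constraints. By scaling, we take $D=W=1$ in the algorithm and the proofs.

Given $\varepsilon\in(0,1/2]$ and a large constant $C$, set

$$\delta=\Big(\frac\varepsilon{Ck}\Big)^2,\qquad\pi_j=\frac{m_j}{2m}+\frac1{2k},\qquad\alpha=\frac{C_3}{8C_4q^4}.$$

Then $q\asymp\log(k/\varepsilon)$ and $\sum_j\pi_j=1$. For a parameter $\Gamma$, let $G_j$ and $\gamma_j$ be defined from $g_j$ as in section 4, with $\mu_j=\pi_j\Gamma$. Thus a facility that is expensive to evaluate is smoothed more, and will be updated less often.

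Given centered points $z_1,\dots,z_k$ with models $\ell_1,\dots,\ell_k$, the *subproblem* is

$$L=\min\Big\{\sum_j\ell_j(z_j')+f_0(x_1';\cdots;x_k')\ :\ z_j'=(x_j';R_j')\in\Re^{d+1}\Big\}. \tag{5.2}$$

It contains no anchors. Its minimum is attained, by (A2) and because centeredness makes $\ell_j$ coercive in $R_j'$.

**Algorithm 5.1**

**Step 0.** *Set $\Gamma=1$. For each $j$, find a centered point $z_j=(0;R_j)$ by bisection on $R_j$.*

**Step 1.** *Find a point $(z_j')$ whose value in (5.2) is at most $L+\frac12c_0^2\min_j\gamma_j$. Put $\theta_j=\nabla\ell_j(z_j')$.*

**Step 2.** *If $|z_j'-z_j|_{z_j}>1/2$ for some $j$, recenter one such $z_j$ toward $\theta_j$, form its new model, and go to Step 1.*

**Step 3.** *If $\Gamma\le4k\delta$, stop and return $x'=(x_1';\cdots;x_k')$. Otherwise replace $\Gamma$ by $(1-\alpha)\Gamma$, recenter every $z_j$ toward $\theta_j$, form the new models, and go to Step 1.*

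Throughout, $\Gamma\ge2k\delta$, so $\delta\le\mu_j\le1$. In Step 0, $\beta$ increases with $R$, and $R\,\partial_R\beta\lesssim q$ at admissible points. By (4.2), $O(q)$ bisection steps suffice. A *phase* is a maximal period during which $\Gamma$ is constant.

**Lemma 5.1** *Assume (A1) and (A2). Then the points $z_j$ are centered at every execution of Step 1. Recentering $z_j$ in Step 2 increases $L$ by at least $\gamma_j/20$. Step 3 decreases $L$ by at most $O(q\Gamma)$.*

**Proof.** Suppose that the points are centered at Step 1. Let $(z_j^*)$ solve (5.2) exactly, and put $\theta_j^*=\nabla\ell_j(z_j^*)$. By optimality, $e_R^T\theta_j^*=0$ and

$$L=\sum_j[\ell_j]_{\theta_j^*}+[f_0]_{-\theta^*}. \tag{5.3}$$

If the models on the right side of (5.3) are replaced by others, the result is a lower bound for the new value of $L$.

The gradient of $\ell_j$ is $\gamma_j$-Lipschitz in the norm $|\cdot|_{z_j}$. So the value of $(z_j')$ in (5.2) exceeds $L$ by at least $\sum_j(|\theta_j-\theta_j^*|_{z_j}^*)^2/(2\gamma_j)$. Hence

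$$|\theta_j-\theta_j^*|^*_{z_j}\le c_0\gamma_j .$$

By (4.4) we also have

$$|\theta_j-\nabla G_j(z_j)|_{z_j}^*=\gamma_j\min\{1,|z_j'-z_j|_{z_j}\},\qquad|\theta_j^*-\nabla G_j(z_j)|_{z_j}^*\le\gamma_j .$$

*Step 2.* Lemma 4.4 applies, so $z_j^+$ is centered. Relation (4.5) holds for $\theta_j^*$ with $s\ge1/2-c_0\ge2/5$. With (4.6), the new model satisfies

$$[\ell_j^+]_{\theta_j^*}\ \ge\ [G_j]_{\theta_j^*}-\frac{\gamma_j}{200}\ \ge\ [\ell_j]_{\theta_j^*}+\frac{\gamma_j}{20}.$$

By (5.3), $L$ increases by at least $\gamma_j/20$.

*Step 3.* The function $G_j$ becomes $G_j^+=G_j+\alpha\mu_j\log R$. The value $\beta(z_j)$ is divided by $1-\alpha\ge15/16$, so $z_j$ remains balanced. The dual norm at $z_j$ does not increase. The gradient at $z_j$ changes by at most $\alpha\mu_j/(C_3q)=\gamma_j/8$ in that norm.

Therefore $\theta_j$ lies within $\gamma_j/2+\gamma_j/8\le(1-\alpha)\gamma_j$ of the new gradient. Lemma 4.4 applies to $G_j^+$, so $z_j^+$ is centered. By (4.6) and (4.2),

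$$[\ell_j^+]_{\theta_j^*}\ \ge\ G_j(z_j^+)-(\theta_j^*)^Tz_j^+-O(q\mu_j)\ \ge\ [\ell_j]_{\theta_j^*}-O(q\mu_j).$$

Summing over $j$ and using (5.3) completes the proof. ∎

**Lemma 5.2** *Assume (A1) and (A2). Then $|L-f^*|\lesssim q\Gamma$ at every execution of Step 1, and $f(x')-f^*\lesssim q\Gamma$ on entering Step 3.*

**Proof.** For $\|x\|\le1$ we have $\ell_j(x;\mu_j)\le G_j(x;\mu_j)\le g_j(x)+O(q\mu_j)$. Hence

$$L\le f^*+O(q\Gamma). \tag{5.4}$$

On entering Step 3, every $z_j'$ lies within $1/2$ of $z_j$. By Proposition 4.1 and (4.2),

$$g_j(x_j')-q\mu_j\le G_j(z_j')\le\ell_j(z_j')+\kappa\gamma_j/8 .$$

Since $\kappa\gamma_j\lesssim\mu_j$, summing gives

$$f^*\le f(x')\le L+O(q\Gamma). \tag{5.5}$$

With (5.4), this proves the second claim. By (5.5) and Lemma 5.1, $L\ge f^*-O(q\Gamma)$ holds throughout the next phase.

It remains to treat the first phase. Let $W_j$ be the total weight of $g_j$. After Step 0 we have $G_j(z_j)\ge-q\mu_j$ and $\|\nabla_xG_j(z_j)\|\le W_j$. Since $z_j$ is centered, $\ell_j(x;R)\ge-q\mu_j-W_j-\gamma_j/8$ for $\|x\|\le1$ and all $R$. So $L\ge\min f_0-O(q)$, whereas $f^*\le\min f_0+2$. By Lemma 5.1, $L$ only increases during the phase. ∎

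**Theorem 5.1** *Assume (A1) and (A2), and let $\varepsilon\in(0,1/2]$. Algorithm 5.1 returns $x'$ with $f(x')\le f^*+\varepsilon WD$. It solves $O(k\log^{11}(k/\varepsilon))$ subproblems (5.2), each to accuracy $(\varepsilon/k)^{O(1)}WD$. All its other work amounts to*

$$O\big((m+k)\,d\,\log^{16}(k/\varepsilon)\big)$$

*operations.*

**Proof.** At termination the error is $O(qk\delta)$, by Lemma 5.2. This is at most $\varepsilon$ if the constant in the definition of $\delta$ is large enough. The number of phases is $O(q/\alpha)=O(q^5)$.

Let $N_j$ be the number of times that $z_j$ is recentered in one phase, including Step 3. By Lemmas 5.1 and 5.2, $\sum_jN_j\gamma_j\lesssim q\Gamma$. That is,

$$\sum_jN_j\pi_j\lesssim q^6 .$$

Since $\pi_j\ge1/(2k)$, a phase contains $O(kq^6)$ subproblems. Since $m_j+1\le2(m+k)\pi_j$, Lemmas 4.3 and 4.4 bound the other work of a phase by a constant times

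$$\sum_jN_j(m_j+1)\,d\,q^5\ \lesssim\ (m+k)\,d\,q^{11}.$$

Here we count the $O(kd)$ operations for reading a solution of (5.2), forming the $\theta_j$ and making the test in Step 2 as part of that subproblem. ∎

For (1.2) with a nonempty $X\subseteq B(0,D)^k$, each subproblem is a second-order cone program with $O(k+|E|)$ cones and the linear constraints of $X$. Without constraints, the dimension can be removed from it as well.

**Corollary 5.1** *Let $X=\Re^{kd}$ in (1.2), let all anchors lie in $B(0,D)$, and let $W$ be the sum of all weights, including the $v_{jl}$. For $\varepsilon\in(0,1/2]$, a point whose value is within $\varepsilon WD$ of the optimum can be computed deterministically in*

$$O\big((md+k^3d+k^9)\log^{16}(k/\varepsilon)\big)$$

*operations.*

**Proof.** Projecting all $x_j$ onto $B(0,D)$ increases no term of (1.2). We may therefore let $f_0$ be the second sum in (1.2) plus the indicator of $B(0,D)^k$. Scale so that $D=W=1$.

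Consider one subproblem. Let $U\subseteq\Re^d$ be spanned by the points $x_j$, the gradients $\nabla_xG_j(z_j)$, and the $k$ vectors $v$ from Lemma 4.3. Projecting every $x_j'$ onto $U$ preserves feasibility and does not increase the objective of (5.2). Since $\dim U\le3k$, we pass in $O(k^2d)$ operations to a problem with $O(k^2)$ variables.

Each recentering moves $x_j$ by $O(1/\delta)$, so $\|x_j\|\le(k/\varepsilon)^{O(1)}$ throughout. By (4.2), the coefficients of the models obey the same bound. Centeredness and optimality in $R_j'$ give

$$|R_j'-R_j|\,|e_R|_{z_j}\le\max\{1,|(x_j'-x_j;0)|_{z_j}\}$$

at a minimizer. We may thus minimize over a product of balls and intervals on which the objective varies by at most $(k/\varepsilon)^{O(1)}$.

The ellipsoid method [13, Section 3.2] reaches the required accuracy in $O(k^4q)$ steps of cost $O(k^4)$ each. A subproblem therefore costs $O(k^2d+k^8q)$ operations, and Theorem 5.1 gives the bound. ∎

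**Remark 2.** Suppose that the links connect all new and existing facilities, and that every weight is at least $w_{\min}$. Place the origin at an anchor and let $D$ be the largest norm of an anchor. Then the optimal value is at least $w_{\min}D$. Replacing $\varepsilon$ by $\varepsilon w_{\min}/W$ in Corollary 5.1 gives relative error $\varepsilon$.

## 6 Conclusion

A sum of Euclidean distances has the same barrier parameter as one Euclidean norm, up to an absolute factor. In multifacility location, the existing facilities can be handled with nearly linear work, and what remains are convex subproblems whose size does not depend on their number.

The results concern sums of distances, and not the general sums $\sum_i\|a_i-A_i^Tx\|$ of [20]. The constant $\vartheta$ produced by the proof is large, the exponents in section 5 have not been optimized, and we have made no numerical experiments.

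Three questions remain. What is the best value of $\vartheta$? Can a barrier with constant parameter be evaluated in nearly linear time? Does the epigraph of the objective of (1.2) have a barrier with parameter $O(k)$ when $E$ is dense?
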